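\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\EE}{\mathcal E}
\newcommand{\BB}{\mathcal B}
\newcommand{\RR}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}\big[#1,#2\big]}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\par\smallskip\noindent}

\begin{document}

\title{On the Loss of Rare Events by Variational Autoencoders at\\ Global Optima of Learning}
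\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent At stationary points of learning, the evidence lower bound (ELBO) of a variational autoencoder equals a sum of entropies. We ask how large this sum can become and which distribution is learned at its maximum, when encoder and decoder may be arbitrary measurable maps. We consider data that follow probabilistic PCA, except for rare events of total probability $\eps$ at a large distance $\Delta$. The model can represent such data exactly, and maximum likelihood recovers them. We show that the ELBO optimum instead obeys an inverse-square law: the probability of a rare event $x$ is multiplied by $2\sigma^2/|x|^2$, where $\sigma^2$ is the noise variance. The law is asymptotically exact for events with a bounded density on an affine subspace of at most the latent dimension. For arbitrarily distributed events it gives the total probability up to logarithmic factors. Beyond an explicit threshold for $\Delta$ it gives way to a power law $\eps^{\beta}$, and we determine $\beta>1$. These results hold for fixed noise variance, and for learned variance if there is a bottleneck. We also find the optimum for widely separated clusters of any shape at fixed variance. There, a cluster holding $10\%$ of the data can be generated less than $0.5\%$ of the time, and an arbitrarily light cluster more than $2\%$ of the time.
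\end{abstract}

\section{Introduction}

We study variational autoencoders (VAEs; \cite{KW14}) with latents $z\in\R^H$ and observables $x\in\R^D$,
\begin{equation}\label{eq:model}
z\sim\gamma(z)=\NN(z;0,I),\qquad x\sim p_\Theta(x\,|\,z)=\NN\big(x;f(z),\sigma^2I\big).
\end{equation}
Given a data distribution $P$ and Gaussian variational distributions $q_x$, learning maximizes the ELBO
\begin{equation}\label{eq:elbo}
\FF=\E_{x\sim P}\Big\{\int q_x(z)\log p_\Theta(x\,|\,z)\dd z-\KL{q_x}{\gamma}\Big\}.
\end{equation}
L\"ucke and Warnken \cite{LW22} proved for a broad class of models that the stationary values of the ELBO are sums of entropies. For VAEs with learned $\sigma$ the identity reads \cite{Damm23}
\begin{equation}\label{eq:sum}
\FF=\E_{x\sim P}\,\HH[q_x]-\HH[\gamma]-\HH[p_\Theta(x\,|\,z)].
\end{equation}
It holds at good and bad stationary points alike. It therefore leaves open the question that first motivated entropy sums \cite{LH12}, namely whether the data distribution has been learned. A perfect model with perfect inference would give the sum (\ref{eq:sum}) the value $-\HH[P]$. How close can a VAE come to this value, and what does it generate when it comes as close as it can?

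VAEs are commonly credited with covering all modes of the data, because they are trained on a bound of the likelihood (see, e.g., \cite{XKV22}). Our main result shows that the ELBO treats rare modes very differently from the likelihood. Let
\[
P=(1-\eps)P_0+\eps\,G,
\]
where the \emph{bulk} $P_0$ follows probabilistic PCA \cite{TB99} with noise variance $\sigma^2$, and $G$ describes \emph{rare events} at a large distance of order $\Delta$. Under the conditions of Theorem~\ref{th:main}(B), every VAE that maximizes the ELBO generates the rare events with density
\begin{equation}\label{eq:law}
p_\Theta(x)\;\approx\;\frac{2\sigma^2}{|x|^2}\;P(x),
\end{equation}
and the largest attainable entropy sum is
\begin{equation}\label{eq:value}
\sup\FF=-\HH[P]-\eps\;\E_{x\sim G}\Big\{\log\frac{|x|^2}{2\sigma^2}\Big\}+o(\eps).
\end{equation}
This happens with infinite data, unlimited networks, global optimization and a correctly specified model.

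The mechanism is the following. To generate rare events, the decoder must reserve a latent region for them. The Gaussians $q_x$ of the bulk reach into this region with their tails. For each unit of probability so reserved, the likelihood charges the bulk one nat, whereas the ELBO charges it the reconstruction error $|x|^2/(2\sigma^2)$. The difficulty is to decide whether some encoder, however irregular, can steer the bulk around the region at a lower price. We show that this becomes possible at an explicit threshold for $\Delta$.

\medskip\noindent{\bf Own contributions.}
Theorem~\ref{th:main} determines the learned probability of rare events on both sides of this threshold. It covers diagonal and full encoder covariances, and bulks with any number of active latents. Proposition~\ref{prop:any} shows that, at fixed variance, sufficiently distant events are suppressed for every bulk with a finite second moment. Theorem~\ref{th:clusters} treats clusters whose weights are not small. It reduces ELBO maximization to a packing problem for intervals, and it shows errors of constant size in both directions.

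\medskip\noindent{\bf Relation to other contributions.}
That variational learning can be biased is well known \cite{TS11}. Yacoby et al.\ \cite{YPD20} give conditions under which the ELBO optimum of a VAE misses the data distribution, and they study the consequences empirically. Closest to our setting is the work of Shekhovtsov et al.\ \cite{SSF22}. They show that the ELBO of (\ref{eq:model}) can be exactly tight only for linear decoders, where the model is probabilistic PCA (see also \cite{LTGN19}), and they give an approximate version for finite state spaces. Our data are arbitrarily close to this tight case. Our auxiliary Lemma~\ref{lem:rigid} is a quantitative form of their rigidity statement that reaches far into the tails.

On the positive side, Rezende and Viola \cite{RV18} show that unrestricted variational distributions partition the latent space according to the data frequencies. Dai and Wipf \cite{DW19} show that Gaussian ones suffice to recover a positive density as $\sigma\to0$ if $H\ge D$. For singular data the ELBO is unbounded, and sequences along which it diverges can have wrong limits or wrong posteriors \cite{DW19,KMZR22,ZSE17}. In our setting the supremum is finite, and we describe all sequences that attain it to the relevant order. Light tails caused by Lipschitz decoders \cite{LNF23} are a limitation of capacity, which is absent here. Mode collapse of variational inference for a fixed target \cite{SWG25} concerns $q$ and not the learned model. We are not aware of earlier results that determine the probabilities of modes at the ELBO optimum of a nonlinear VAE with Gaussian encoder in a case where they are wrong.

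Section~\ref{sec:models} specifies models and data, Sec.~\ref{sec:main} proves the main result, and Sec.~\ref{sec:general} turns to non-Gaussian data.

\section{The Considered Models and Data}\label{sec:models}

We use one symbol for a distribution and its density. Lengths are measured in units of the true noise standard deviation.

\begin{definition}[Unrestricted VAE]\label{def:vae}
Fix $D,H\ge1$. A VAE consists of the model (\ref{eq:model}) with a measurable map $f$, and of Gaussians $q_x=\NN(\mu_x,\Sigma_x)$ that depend measurably on $x$. The $\Sigma_x$ may be required to be diagonal or not, and all results hold under either convention. We consider two variants:
\begin{itemize}
\item \emph{fixed variance}: $\sigma=1$, and $H$ is arbitrary;
\item \emph{learned variance}: $\sigma>0$ is optimized, and $H<D$.
\end{itemize}
\end{definition}

\noindent We write $\FF=-\E_P\,\ell(x)$ with the loss
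\begin{align}
\ell(x)&=\KL{q_x}{\gamma}+\frac{\E_{q_x}|x-f(z)|^2}{2\sigma^2}+\frac D2\log(2\pi\sigma^2)\nonumber\\
&=-\log p_\Theta(x)+\KL{q_x}{p_\Theta(\cdot\,|\,x)}.\label{eq:loss}
\end{align}
With learned variance we may set $D\sigma^2$ to the mean squared reconstruction error and rescale the latent variable so that $\E_P\E_{q_x}|z|^2=H$. These steps do not lower $\FF$, and they make (\ref{eq:sum}) hold. So $\sup\FF$ is also the supremum of the entropy sums obtained in this way.

\begin{definition}[Data with Rare Events]\label{def:data}
Fix a $D\times H$ matrix $W$ and a probability measure $\nu$ on a shell $\{u\in\R^D:1\le|u|\le R\}$. Let
\[
P=(1-\eps)P_0+\eps\,G,\qquad P_0=\NN(0,C),\qquad C=I+WW\T,
\]
where $G$ is the law of $\Delta u+\xi$ for independent $u\sim\nu$ and $\xi\sim\NN(0,I)$. With $L=\log(1/\eps)$ we consider the limit
\begin{equation}\label{eq:limit}
\eps\to0,\qquad \Delta^2/L\to\infty,\qquad (\log\Delta^2)/L\to a\in[0,\infty).
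\end{equation}
We call $\nu$ \emph{flat} if it has a bounded density on an affine subspace of some dimension $k$ with $1\le k\le H$.
\end{definition}

\noindent Every law on $\R^D$ is the image of $\gamma$ under a measurable map, so $P$ is itself of the form (\ref{eq:model}) with $\sigma=1$. The results will be expressed through
\[
\tau^2=\frac1{\lambda_{\max}(C)},\qquad \rho^2=1-\tau^2,\qquad \beta=(\rho+\tau\sqrt a)^2,\qquad \Lambda=\E_\nu\log\frac{\Delta^2|u|^2}{2}.
\]
Here $\tau^2$ is the smallest posterior variance of the bulk's PCA model, and $\rho^2/\tau^2=\|W\|^2$ is its largest signal-to-noise ratio. Implied constants may depend on $D,H,W,\nu$ and $a$.

\begin{definition}[Optimal Sequences and Learned Frequency]\label{def:opt}
A sequence of VAEs along (\ref{eq:limit}) is \emph{optimal} if $\FF\ge\sup\FF-o(\eps)$. The \emph{learned frequency} of rare events is $\hat\eps=p_\Theta(\RR)$, where $\RR=\{x:|x|\ge\Delta/2\}$.
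\end{definition}

\noindent This definition does not require a maximizer to exist. By (\ref{eq:limit}), both $P_0(\RR)$ and $G(\RR^c)$ are smaller than every power of $\eps$. In particular $P(\RR)=(1+o(1))\eps$.

\begin{example}[One Rare Cluster]\label{ex:point}
If $\nu$ is a point mass, then $P$ is a mixture of two Gaussians.
\end{example}

\begin{example}[Rare Events of Varying Size]\label{ex:segment}
Let $D=2$, $H=1$ and $W=(1,0)\T$, so that $\rho^2=\tau^2=\frac12$. Let $\nu$ be uniform on $\{0\}\times[1,2]$. This $\nu$ is flat.
\end{example}

\begin{example}[Counter-Example: Exact Inference]\label{ex:exact}
If $q_x$ need not be Gaussian, then $\sup\FF=-\HH[P]$. Optimal sequences then have $\KL{P}{p_\Theta}=o(\eps)$. Applying the data processing inequality to the event $\RR$ gives $\hat\eps/\eps\to1$. The effects below are thus due to the Gaussian encoder.
\end{example}

\section{Suppression of Rare Events at the Maximum}\label{sec:main}

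We first split the ELBO into the contributions of bulk and rare events:
\begin{align}
-\FF&=(1-\eps)\HH[P_0]+\eps\,\HH[G]+\eps\,\EE,\qquad \EE=\frac{1-\eps}{\eps}\,\delta_0+\delta_1,\label{eq:split}\\
\delta_0&=\E_{P_0}\ell-\HH[P_0],\qquad \delta_1=\E_G\,\ell-\HH[G].\nonumber
\end{align}
By (\ref{eq:loss}), $\delta_0$ is the KL divergence between $P_0(x)q_x(z)$ and $p_\Theta(x,z)$, and the same holds for $\delta_1$ with $G$. Both are nonnegative. A sequence is optimal exactly if $\EE\le\inf\EE+o(1)$. Our first lemma bounds $\inf\EE$ by explicit, piecewise affine decoders with diagonal encoders.

\begin{lemma}[Comparison Models]\label{lem:upper}
In the limit (\ref{eq:limit}) the following hold.
\begin{itemize}
\item[(A)] For every $\nu$, $\ \inf\EE\le L+\Lambda+\frac12\log\log\Delta+O(1)$.
\item[(B)] For flat $\nu$, $\ \inf\EE\le L+\Lambda+1+o(1)$.
\item[(C)] If $a\rho^2\ge\tau^2$, then for every $\nu$, $\ \inf\EE\le(\beta+o(1))L$.
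\end{itemize}
\end{lemma}

\begin{proof}
Multiplying $W$ from the right by an orthogonal matrix does not change $P_0$. So we may assume that $W$ has orthogonal columns, of which the first is the longest. The linear model $f(z)=Wz$, $\sigma=1$ has marginal $P_0$, and its posterior $q^{\rm lin}_x$ is a diagonal Gaussian. We keep $\sigma=1$ and change $f$ on small latent cells.

\step{Patches in data space}
We split the support of $\nu$ into finitely many pieces $j$ of probabilities $w_j>0$. We choose points $v_j$, a $D\times k$ matrix $V$ with orthonormal columns and a length $b$, such that $V\T(\Delta u-v_j)\in[-b/2,b/2]^k$ on piece $j$.

For (A) and (C), piece $j$ consists of those $u$ for which $\Delta u$ lies in the unit cube around the integer point $v_j$. We take $k=b=1$, let $V$ be the first basis vector and put $h=0$. For (B), we fix a small $h>0$ and cut the affine subspace into cubes of side $h$. The columns of $V$ are their edge directions, the $v_j$ are $\Delta$ times their centres, and $b=h\Delta$.

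In all cases $|v_j|=|\Delta u|(1+O(h)+o(1))$ on piece $j$. The transverse error $E_\perp=\E|(I-VV\T)(\Delta u-v_j)|^2$ is at most $D$, and it is zero in (B). Moreover,
\begin{align}
\HH[w]&\le\HH[G]+O(1)&&\text{in (A) and (C)},\label{eq:entA}\\
\HH[w]+k\log b+\tfrac{D-k}2\log(2\pi e)&\le\HH[G]+o_{h\to0}(1)&&\text{in (B)}.\label{eq:entB}
\end{align}
For (\ref{eq:entA}), write $\HH[w]=I(j;x)+\HH[j\,|\,x]$ with $x=\Delta u+\xi$. The mutual information is at most $I(u;x)=\HH[G]-\HH[\xi]$. The second term is at most the entropy of the integer vector $v_j-\lfloor x\rfloor$, which has a bounded second moment. For (\ref{eq:entB}), note that $\HH[w]+k\log h$ is the entropy of the density of $\nu$ averaged over the cubes. By bounded convergence it tends to the $k$-dimensional entropy $\HH[\nu]$. Since adding independent noise does not lower entropy, $\HH[G]\ge\HH[\nu]+k\log\Delta+\frac{D-k}2\log(2\pi e)$.

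\step{Cells in latent space}
Let $z'$ denote the first $k$ coordinates of $z$. The cell $Z_j$ consists of all $z$ for which $z'$ lies in a cube with centre $\zeta_j$ and side $s_j$. These cubes are placed side by side along the positive first axis.

In (A) and (B) they start at the origin and $s_j^k=(2\pi)^{k/2}\,2\eps w_j/|v_j|^2$, so that $\sum_js_j\to0$. In (C) they start at $z_1=z_*:=(\sqrt\beta+\kappa)\sqrt{2L}$ for a fixed $\kappa>0$, and $s_j=w_j$. With $b'=b+10\sqrt{\log\Delta}$ we set
\[
f(z)=v_j+\frac{b'}{s_j}V(z'-\zeta_j)\ \text{ on }Z_j,\qquad f(z)=Wz\ \text{ elsewhere}.
\]
Let $q^j_x$ be the law of $z$ for which
\[
z'=\zeta_j+\frac{s_j}{b'}\big(V\T(x-v_j)+g\big),\qquad g\sim\NN(0,I_k),
\]
and the other coordinates follow the prior. For each $x$ the encoder selects the candidate of smallest loss among the $q^j_x$ and one bulk candidate specified below. To bound the loss from above we may therefore use any candidate we like.

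\step{Loss of the rare events}
For $x=\Delta u+\xi$ with $u$ in piece $j$ we use $q^j_x$. Then $z\in Z_j$ unless a coordinate of $V\T\xi+g$ exceeds $5\sqrt{\log\Delta}$ in modulus, which has probability $O(\Delta^{-6})$. As $\E|x-f(z)|^4=O(\Delta^4)$, this event contributes $o(1)$ to the squared error. On $Z_j$ we have $x-f(z)=(I-VV\T)(x-v_j)-Vg$, and the right-hand side has mean square $E_\perp+D$. Adding the Gaussian KL term gives
\begin{equation}\label{eq:rareloss}
\E_G\,\ell\le\frac D2\log(2\pi e)+\frac{E_\perp-k}2+k\sum_jw_j\log\frac{b'}{s_j}+\frac12\E|z'|^2+o(1).
\end{equation}
In (A) and (B) we have $\E|z'|^2=o(1)$, and (\ref{eq:rareloss}) becomes
\begin{equation}\label{eq:rareAB}
\E_G\,\ell\le L+\Lambda+\HH[w]+k\log b'+\tfrac{D-k}2\log(2\pi e)+\tfrac12E_\perp+O(h)+o(1).
\end{equation}
In (C), Eqns.~(\ref{eq:entA}) and (\ref{eq:rareloss}) give $\delta_1\le z_*^2/2+o(L)$.

\step{Loss of the bulk}
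In (A) and (B) the bulk candidate is $q_x^{\rm lin}$. Then $z\sim\gamma$, and $x-Wz$ is standard normal and independent of $z$. Hence $\delta_0\le\frac12\E_\gamma|f(z)-Wz|^2$. We have $\gamma(Z_j)\le2\eps w_j/|v_j|^2$. On $Z_j$ we have $|f|\le|v_j|(1+O(h)+o(1))$, and $\E_\gamma[|Wz|^2\mid Z_j]=O(1)$. Therefore $\delta_0\le\eps(1+O(h)+o(1))$. Together with (\ref{eq:rareAB}) and (\ref{eq:entA}) this proves (A). With (\ref{eq:entB}) it proves (B), if we let first $\eps\to0$ and then $h\to0$.

For (C), note that $q^{\rm lin}_x$ samples $z_1=\rho y+\tau g$ with $g\sim\NN(0,1)$, where $y$ is a linear function of $x$ that is standard normal under $P_0$. The bulk candidate replaces $y$ by $\min(y,y_*)$ with $y_*=\sqrt{2L}$. With the linear decoder this costs $\rho^2\E(y-y_*)_+^2/(2\tau^2)=O(\eps)$.

Put $\rho'=\tau/\sqrt a$, so that $\rho'\le\rho$. Then $z_1\le(\rho-\rho')y_*+\rho'y+\tau g$. The Gaussian part has variance $\tau^2(1+a)/a$, while
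\[
z_*-(\rho-\rho')y_*=\big(\tau(1+a)/\sqrt a+\kappa\big)\,y_*.
\]
So $z_1\ge z_*$ has probability at most $\eps^{1+a+\kappa'}$ for some $\kappa'>0$, which is $o(\eps/\Delta^2)$. The cells therefore add at most $O(\Delta^2)\Pr(z_1\ge z_*)+\E_{P_0}[|x|^2;\,|x|>\Delta]=o(\eps)$ to the loss. Thus $\delta_0=O(\eps)$, and (C) follows as $\kappa\to0$.
\end{proof}

\noindent By part (A), optimal sequences have $\EE=O(L)$ and hence $\delta_0=O(\eps L)$. The next lemma says that this fixes the encoder almost everywhere in the region where the bulk density is polynomially larger than $\eps$. Its proof is given in Appendix~\ref{app:rigid}.

\begin{lemma}[The Encoder on the Bulk]\label{lem:rigid}
Fix $\kappa\in(0,1)$ and let $\BB=\{x:x\T C^{-1}x\le2(1-\kappa)L\}$. Consider VAEs as in Definition~\ref{def:vae} with $\delta_0=O(\eps L)$. Then $\sigma\to1$. Moreover, there are matrices $\tilde W$ with $\tilde W\tilde W\T\to WW\T$ and sets $\BB'\subset\BB$ with $\vol(\BB\setminus\BB')\to0$ such that
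\begin{equation}\label{eq:rigid}
P_0(x)\,q_x(z)=(1+o(1))\;\gamma(z)\,\NN(x;\tilde Wz,I)
\end{equation}
uniformly for $x\in\BB'$ and $|z|\le L$.
\end{lemma}

\noindent Eqn.~(\ref{eq:rigid}) has no exceptional set in $z$. It holds in particular where the decoder is far from linear, and this is what we exploit.

\begin{theorem}[Inverse-Square Law]\label{th:main}
Consider an optimal sequence of VAEs, with fixed or learned variance, for the data of Definition~\ref{def:data}.
\begin{itemize}
\item[(A)] If $a\rho^2<\tau^2$, then for every $\nu$ there are constants $c_1,c_2>0$ such that eventually
\[
\frac{c_1}{\sqrt{\log\Delta}}\;\frac{\eps}{\Delta^2}\ \le\ \hat\eps\ \le\ c_2\,(\log\log\Delta)\;\frac{\eps}{\Delta^2}.
\]
\item[(B)] If $a\rho^2<\tau^2$ and $\nu$ is flat, then
\[
\int_\RR\Big|\,p_\Theta(x)-\frac{2\eps\,G(x)}{|x|^2}\Big|\dd x=o\Big(\frac\eps{\Delta^2}\Big)
\qquad\text{and}\qquad
\sup\FF=-\HH[P]-\eps\Lambda+o(\eps).
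\]
\item[(C)] If $a\rho^2\ge\tau^2$, then for every $\nu$ we have $\hat\eps=\eps^{\,\beta+o(1)}$, where $\beta=(\rho+\tau\sqrt a)^2>1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $c(x)=\frac12\min(|x|,2R\Delta)^2$, and define
\[
t=\frac1\eps\int_\RR c\,p_\Theta\dd x,\qquad \tilde p=\frac{c\,p_\Theta}{\eps t}\ \text{ on }\RR.
\]
Then $\tilde p$ is a probability density. Since $c$ is of order $\Delta^2$ on $\RR$, the frequency $\hat\eps$ is of order $\eps t/\Delta^2$. We bound $\delta_0$ and $\delta_1$ from below in terms of $t$.

\step{The price paid by the bulk}
Fix $\alpha>0$ and $\kappa\in(0,1)$, and apply Lemma~\ref{lem:rigid}. Let
\[
A=\{z:|f(z)|\ge\Delta/4\},\qquad Z=\{z:|z|^2\le2\alpha L\},\qquad \chi=\inf_{z\in Z}\int_{\BB'}\NN(x;\tilde Wz,I)\dd x.
\]
With $Q=P_0(x)q_x(z)$ and $p=p_\Theta(x,z)$ we have $\delta_0=\iint\big(Q\log(Q/p)-Q+p\big)$, and the integrand is nonnegative. On $\BB'\times(A\cap Z)$, both $|x|$ and $|\tilde Wz|$ are $O(\sqrt L)=o(\Delta)$. There, (\ref{eq:rigid}) gives
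\[
\log\frac Qp=\frac{|x-f(z)|^2}{2\sigma^2}-\frac{|x-\tilde Wz|^2}2+o(1)=(1+o(1))\frac{|f(z)|^2}2.
\]
Restricting the integral to this set yields
\[
\delta_0\ge(1-o(1))\,\chi\int_{A\cap Z}\tfrac12|f(z)|^2\,\gamma(z)\dd z.
\]
Now generate $x=f(z)+\sigma\xi$ from the model. Given $z\in A\cap Z$, the mean of $c(x)$ is at most $(1+o(1))|f(z)|^2/2$. We have $\gamma(Z^c)=\eps^{\alpha+o(1)}$. If $z\notin A$, then $x\in\RR$ requires $\sigma|\xi|\ge\Delta/4$, which is less likely than any power of $\eps$. Since $c=O(\Delta^2)$, we obtain
\begin{equation}\label{eq:bulk}
\eps t\le(1+o(1))\,\frac{\delta_0}\chi+\Delta^2\eps^{\alpha+o(1)}.
\end{equation}

\step{The price paid by the rare events}
As $\sigma\to1$, eventually $\ell\ge-\log p_\Theta\ge0$. Also $\int_{\RR^c}G|\log G|=o(1)$, because $|\log G|=O(\Delta^2)$ on $\RR^c$. Hence $\delta_1\ge\int_\RR G\log(G/p_\Theta)-o(1)$.

Let $\tilde G$ be $G$ conditioned on $\RR$, so that $\E_{\tilde G}\log c=\Lambda+o(1)$. Insert $p_\Theta=\eps t\tilde p/c$ and divide by $G(\RR)$. Since $\delta_1=O(L)$, the division changes $\delta_1$ by $o(1)$, and we get
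\begin{equation}\label{eq:rare}
\delta_1\ge L+\Lambda-\log t+\KL{\tilde G}{\tilde p}-o(1).
\end{equation}

\step{Conclusion below the threshold}
The condition $a\rho^2<\tau^2$ means $(1+a)\rho^2<1$. Choose $\alpha>1+a$ and $\kappa$ with $\alpha\rho^2<1-\kappa$. We have $\|C^{-1/2}\tilde W\|^2\to\|I-C^{-1}\|=\rho^2$. So for $z\in Z$ the point $\tilde Wz$ lies in $\BB$, at a distance of order $\sqrt L$ from its boundary. As $\vol(\BB\setminus\BB')\to0$, it follows that $\chi\to1$. Then (\ref{eq:bulk}) gives $t\le(1+o(1))\delta_0/\eps+o(1)$, and with (\ref{eq:rare}),
\begin{equation}\label{eq:both}
\EE\ge L+\Lambda+(1-o(1))\,t-\log t+\KL{\tilde G}{\tilde p}-o(1).
\end{equation}
By Lemma~\ref{lem:upper}(A), $t/2-\log t\le\frac12\log\log\Delta+O(1)$. This proves (A).

For flat $\nu$ we compare (\ref{eq:both}) with Lemma~\ref{lem:upper}(B). The function $t-\log t$ has its unique minimum $1$ at $t=1$. Therefore $t\to1$, $\KL{\tilde G}{\tilde p}\to0$ and $\EE=L+\Lambda+1+o(1)$. By Pinsker's inequality, $\int_\RR|c\,p_\Theta/\eps-G|\to0$. The first claim of (B) follows, because $c\ge\Delta^2/8$ on $\RR$ and $c=|x|^2/2$ outside a set of $G$-measure $o(1)$.

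The event $\RR$ identifies the mixture component up to an error probability smaller than every power of $\eps$. By Fano's inequality,
\[
\HH[P]=(1-\eps)\HH[P_0]+\eps\HH[G]+\eps(L+1)+o(\eps).
\]
Inserting this into (\ref{eq:split}) gives the second claim of (B).

\step{Conclusion above the threshold}
If $a\rho^2\ge\tau^2$, then
\[
\rho\sqrt\beta-1=\tau(\rho\sqrt a-\tau)\ge0\qquad\text{and}\qquad \beta+(\rho\sqrt a-\tau)^2=1+a.
\]
In particular $\beta\ge\rho^{-2}>1$. Take $\alpha=\beta$, a small $\kappa$, and $\theta=(1-\kappa)/(\rho\sqrt\beta)\in(0,1)$. For $z\in Z$, the point $x_*=\theta\tilde Wz$ satisfies $x_*\T C^{-1}x_*\le2((1-\kappa)^2+o(1))L$. So the unit ball around $x_*$ lies in $\BB$, and all but $o(1)$ of its volume lies in $\BB'$. Since $\|\tilde W\|^2\to\rho^2/\tau^2$,
\[
\tfrac12|x_*-\tilde Wz|^2\le\Big(\frac{(1-\theta)^2\rho^2\beta}{\tau^2}+o(1)\Big)L=\big((\rho\sqrt a-\tau+\kappa/\tau)^2+o(1)\big)L.
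\]
Hence $\chi\ge\eps^{1+a-\beta+O(\kappa)+o(1)}$. With $\delta_0=O(\eps L)$, Eqn.~(\ref{eq:bulk}) gives $\hat\eps\le\eps^{\beta-O(\kappa)-o(1)}$, and $\kappa$ is arbitrary.

Conversely, $e^\Lambda$ is of order $\Delta^2$. So (\ref{eq:rare}) shows that $\hat\eps$ is at least a constant times $e^{-\delta_1}$. By Lemma~\ref{lem:upper}(C), $\delta_1\le(\beta+o(1))L$. This proves (C).
\end{proof}

\noindent In Example~\ref{ex:segment} we obtain $\hat\eps=(1+o(1))\,\eps/\Delta^2$ for $a<1$, and $\beta=(1+\sqrt a)^2/2$ for $a\ge1$. In general the exponents $1+a$ and $\beta$ agree at the threshold. The expression for $\beta$ is of the type familiar from Gaussian reverse hypercontractivity \cite{Bor82}.

The suppression does not depend on very precise optimization. Eqn.~(\ref{eq:bulk}) only uses $\delta_0=O(\eps L)$. So all VAEs within $O(\eps L)$ of the supremum have $\hat\eps=O(\eps L/\Delta^2)$ below the threshold and $\hat\eps\le\eps^{\beta-o(1)}$ above it. Both bounds are $o(\eps)$. They apply to the optimum within any class of networks that does as well as the first model of Lemma~\ref{lem:upper}. For Example~\ref{ex:point}, that model has a linear decoder with a single additional cell.

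\section{Learned Frequencies for Non-Gaussian Data}\label{sec:general}

Theorem~\ref{th:main} needs a Gaussian bulk and a vanishing weight $\eps$. We now remove each of these assumptions in turn, for fixed variance $\sigma=1$.

\begin{proposition}[Arbitrary Bulk]\label{prop:any}
In Definition~\ref{def:data}, let $P_0$ be any distribution with a finite second moment. There is $c_0>0$, depending only on $P_0$ and $H$, such that $\FF\ge\sup\FF-1$ implies $\hat\eps=O(\Delta^{-2c_0})$. In particular, $\hat\eps/\eps\to0$ if $a>1/c_0$.
\end{proposition}

\begin{proof}
Use the model of Lemma~\ref{lem:upper}(A) with $W=0$. It has $\E_{P_0}\ell\le\frac D2\log2\pi+\E_{P_0}|x|^2+O(\eps)$ and $\eps\,\E_G\ell=O(\eps L)$. So for the VAEs in question there is a point $x$ at which $\ell(x)+|x|^2$ is bounded by a constant depending only on $P_0$. Then $\mu_x$, $\Sigma_x$ and $\Sigma_x^{-1}$ are bounded. With $A=\{|f|\ge\Delta/4\}$, Markov's inequality gives $q_x(A)=O(\Delta^{-2})$.

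For a fixed $p>1$ close enough to $1$, the Gaussian integral $\int\gamma^pq_x^{1-p}$ is bounded. By H\"older's inequality, $\gamma(A)=O(q_x(A)^{1-1/p})$. Finally, $\hat\eps\le\gamma(A)+\Pr(|\xi|\ge\Delta/4)$.
\end{proof}

\noindent For clusters of fixed weights, the optimum is described by a finite-dimensional problem.

\begin{definition}[Interval Packings]\label{def:pack}
Let $\pi_1,\dots,\pi_K>0$ sum to one, with $K\ge2$. A \emph{packing} is a family of intervals $I_k=[m_k-t_k,m_k+t_k]$, $t_k>0$, with disjoint interiors. We set
\[
S(\pi)=\min\sum_k\pi_k\,E(I_k),\qquad E(I_k)=\frac{m_k^2-1}2-\log t_k,
\]
where the minimum is over all packings.
\end{definition}

\noindent The minimum exists, since $t_k\le2\max_j|m_j|$ makes the sublevel sets compact. Rescaling an optimal packing shows that $\sum_k\pi_km_k^2=1$. This is the stationarity condition that turns the prior term of the ELBO into an entropy in \cite{LW22}. It gives $S(\pi)=-\sum_k\pi_k\log t_k$.

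\begin{theorem}[Learned Cluster Weights]\label{th:clusters}
Fix distinct points $u_1,\dots,u_K\in\R^D$ and random vectors $\xi_k$ with finite second moments. Let the data be $\Delta u_k+\xi_k$ with probability $\pi_k$. Let $\hat\pi_k$ be the probability that a sample from the model is closer to $\Delta u_k$ than to the other centres. For $\sigma=1$, any $H$ and $\Delta\to\infty$, we have with $r=2\sqrt{\log\Delta}$
\[
\sup\FF=-\frac D2\log2\pi-\log r-S(\pi)+o(1).
\]
If $\FF\ge\sup\FF-o(1)$, then for every limit point $\pi^*$ of $\hat\pi$ there is an optimal packing such that
\[
\pi^*_k\ \ge\ \int_{I_k}\NN(s;0,1)\dd s\qquad\text{for all }k.
\]
\end{theorem}

\noindent The proof is given in Appendix~\ref{app:clusters}, which also covers Bernoulli observables. Since the $\pi^*_k$ sum to one, the lower bounds imply upper bounds. Let $\Psi(s)$ be the probability that a standard normal variable exceeds $s$.

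\begin{example}[A Minority Is Dropped]\label{ex:two}
Let $K=2$ and $s=\sqrt{\pi_2/\pi_1}\le1$. For a given order of the intervals the problem is strictly convex. Up to reflection, its solution is $m_1=-s$, $t_1=1/s$, $m_2=1/s$, $t_2=s$, with Lagrange multiplier $\sqrt{\pi_1\pi_2}$. Hence
\[
\big|\,\pi_2^*-\Psi(1/s-s)\big|\le\Psi(1/s+s).
\]
For $\pi_2=0.1$ this gives $0.0034\le\pi^*_2\le0.0043$. As $\pi_2\to0$, it gives $\log\pi_2^*\sim-1/(2\pi_2)$.
\end{example}

\begin{example}[A Minority Is Amplified]\label{ex:three}
Let $K=3$, $\pi_1=\pi_2$ and $\pi_3\to0$. By Example~\ref{ex:two}, $E(I_1)+E(I_2)\ge0$, with equality only for the pair $[-2,0]$, $[0,2]$. Among intervals outside $(-2,2)$, the energy $E$ is minimal exactly at $\pm I_*$, where $I_*=[2,2\sqrt2]$.

Comparison with this packing shows that optimal packings have $E(I_3)\le E(I_*)$. As $m_1$ is bounded and $t_3\le|m_3|+|m_1|$, this confines $(m_3,\log t_3)$ to a compact set. The same comparison then gives $E(I_1)+E(I_2)\to0$. So $I_1\cup I_2$ tends to $[-2,2]$, and $I_3$ tends to $I_*$ up to reflection. Since $\Psi(2)-\Psi(2\sqrt2)>0.02$, we get $\pi^*_3>0.02$ for all sufficiently small $\pi_3>0$.
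\end{example}

\section{Discussion}

The entropy sum of \cite{LW22} gives the value of the ELBO at any stationary point. For two families of data we have determined its supremum and the frequencies that are learned there. In Theorem~\ref{th:main}(B) the best entropy sum falls short of $-\HH[P]$ by $\eps\Lambda$. Almost all of this shortfall is model error, since data processing on $\RR$ gives $\KL{P}{p_\Theta}\ge\eps\Lambda-O(\eps)$. The ELBO is therefore within $O(\eps)$ of the log-likelihood of the learned model. A nearly tight bound is thus no evidence that rare events have been learned. The optimum keeps the bound tight by omitting them.

The bias is a property of the objective, so larger networks or better optimizers do not remove it. This matters wherever samples are used to estimate the frequency of extreme events or of minorities. It also matters when models are trained on generated data, because the loss already occurs without any sampling error.

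The results have limits. They concern the population ELBO in fixed dimensions, and they are asymptotic. The limit in Theorem~\ref{th:clusters} is governed by $\sqrt{\log\Delta}$, so the numbers in Examples~\ref{ex:two} and~\ref{ex:three} are not predictions for moderate separations. We proved the exact constant in (\ref{eq:law}) only for flat $\nu$, and we do not know whether the logarithmic factors in Theorem~\ref{th:main}(A) are ever needed. Latent-dependent noise variances, learned priors and several stochastic layers are not covered. It would be useful to know which of these extensions is the cheapest way to restore the correct frequencies.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

We write $\err$ for any scalar, vector or matrix of norm $O(\eps^{c'})$ for some $c'>0$, uniformly in the points involved. Roots of $\err$, and products of $\err$ with powers of $L$, are again $\err$.

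\step{Good points}
Let $v(x)=\log(p_\Theta(x)/P_0(x))$. Since $\E_{P_0}e^v=1$, Eqn.~(\ref{eq:loss}) gives
\[
\delta_0=\E_{P_0}\Big\{e^{v}-1-v+\KL{q_x}{p_\Theta(\cdot\,|\,x)}\Big\}.
\]
With $\eta=\eps^{\kappa/4}$, call $x$ \emph{good} if $|v(x)|\le\eta$ and $\|q_x-p_\Theta(\cdot\,|\,x)\|_1\le\eta$. At all other points the integrand is at least $\eta^2/3$, where we use Pinsker's inequality. So the bad points have $P_0$-measure $O(L\eps^{1-\kappa/2})$.

Within any bounded distance of $\BB$ we have $P_0(x)\ge\eps^{1-\kappa+o(1)}$. The bad points in such a neighbourhood therefore have volume $\err$. In particular, the unit ball contains a good point. Since $p_\Theta\le(2\pi\sigma^2)^{-D/2}$, this implies $\sigma=O(1)$.

\step{Pairs of points}
Call $x$ and $x'$ \emph{linked} if $|x-x'|\le2\sigma$ and the five points $x_t=(1-t)x+tx'$, $t\in\{0,\frac14,\frac12,\frac34,1\}$, are good. Let $M=\sigma^{-2}I-C^{-1}$. We claim that linked points satisfy
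\begin{align}
\Sigma_x^{-1/2}\Sigma_{x'}\Sigma_x^{-1/2}&=I+\err,\label{eq:pairA}\\
|\Sigma_x^{-1/2}(\mu_x-\mu_{x'})|^2&=(x-x')\T M(x-x')+\err.\label{eq:pairB}
\end{align}
For the true posteriors, the Gaussian form of $p_\Theta(x\,|\,z)$ gives
\[
\int p_\Theta(z\,|\,x)^{1-t}p_\Theta(z\,|\,x')^t\dd z=\frac{p_\Theta(x_t)}{p_\Theta(x)^{1-t}p_\Theta(x')^t}\;e^{-t(1-t)|x-x'|^2/(2\sigma^2)}.
\]
At the five values of $t$ we may replace $p_\Theta$ by $P_0$ on the right, at the cost of a factor $1+\err$. The result is bounded above and away from zero. On the left we may replace the posteriors by $q_x$ and $q_{x'}$. For $0<t<1$ this changes the integral by at most $\eta^{1-t}+\eta^t$, by H\"older's inequality and $|y^t-y'^t|\le|y-y'|^t$. For $t\in\{0,1\}$ it changes nothing. Thus, at these five values,
\begin{equation}\label{eq:psi}
\psi(t):=\log\int q_x^{1-t}q_{x'}^t\dd z=-\tfrac12t(1-t)\,(x-x')\T M(x-x')+\err.
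\end{equation}
The fourth difference of a quadratic vanishes. By the mean value theorem for differences, $\psi''''(t)=\err$ for some $t\in(0,1)$.

Now $\psi''''(t)$ is the fourth cumulant of $\log(q_{x'}/q_x)$ under the Gaussian proportional to $q_x^{1-t}q_{x'}^t$. In standardized coordinates $g$, this variable has the form $\frac12g\T Jg+b\T g+\text{const}$. Its fourth cumulant is $3\operatorname{tr}J^4+12|Jb|^2$. If $\lambda_i$ are the eigenvalues of $\Sigma_x\Sigma_{x'}^{-1}$, those of $J$ are $(1-\lambda_i)/(1-t+t\lambda_i)$. Hence $|1-\lambda_i|/\max(1,\lambda_i)=\err$, which proves (\ref{eq:pairA}). With $\bar\Sigma=(\Sigma_x+\Sigma_{x'})/2$ we also have
\[
-\psi(\tfrac12)=\tfrac18|\bar\Sigma^{-1/2}(\mu_x-\mu_{x'})|^2+\tfrac12\log\frac{\det\bar\Sigma}{\sqrt{\det\Sigma_x\det\Sigma_{x'}}}.
\]
Together with (\ref{eq:pairA}) and (\ref{eq:psi}) this proves (\ref{eq:pairB}).

\step{Balls of radius $\sigma$}
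Let $U$ be a ball of radius $\sigma$ in which the bad points have relative volume $\err$. We claim that there are a covariance matrix $\Sigma_U$, an affine map $T_U$ with linear part $B_U$, and a set $U'\subset U$ of relative volume $1-\err$, such that
\begin{gather}
\Sigma_U^{-1/2}\Sigma_x\Sigma_U^{-1/2}=I+\err,\qquad \Sigma_U^{-1/2}(\mu_x-T_Ux)=\err\qquad(x\in U'),\label{eq:localA}\\
\sigma^2B_U\T\Sigma_U^{-1}B_U=\sigma^2M+\err.\label{eq:localB}
\end{gather}
Let $y$ be the centre of $U$ and $e_1,\dots,e_D$ the standard basis. Draw $y_0,\dots,y_D$ independently and uniformly from the balls of radius $\sigma/(10D)$ around $y$ and around $y+\sigma e_i/2$. Each of the five points on each connecting segment lies in $U$ and has density $O(\sigma^{-D})$. So we can fix pairwise linked $y_0,\dots,y_D$. Points of $U$ have bounded barycentric coordinates with respect to them.

Let $U'$ consist of the $x\in U$ that are linked to every $y_i$. The maps $x\mapsto(1-t)y_i+tx$ with $t\ge\frac14$ shrink volumes by at most $4^D$, so $U'$ has relative volume $1-\err$. Put $\Sigma_U=\Sigma_{y_0}$, and define $T_U$ by $T_Uy_i=\mu_{y_i}$. The first part of (\ref{eq:localA}) is then (\ref{eq:pairA}).

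For coefficients $c_i$ with sum zero and any quadratic form $F$, we have the identity of classical distance geometry \cite{Sch35},
\[
F\Big(\sum_ic_iy_i\Big)=-\frac12\sum_{i,j}c_ic_jF(y_i-y_j).
\]
Let $y_{D+1}=x\in U'$. Applying the identity to both sides of (\ref{eq:pairB}) gives, for bounded $c_0,\dots,c_{D+1}$ with sum zero,
\[
\Big|\Sigma_U^{-1/2}\sum_ic_i\mu_{y_i}\Big|^2=\Big(\sum_ic_iy_i\Big)\T M\Big(\sum_ic_iy_i\Big)+\err.
\]
With $c_{D+1}=0$, the sum $\sum_ic_iy_i$ can be any vector of length $\sigma$, which gives (\ref{eq:localB}). With $c_{D+1}=-1$ and the barycentric coordinates of $x$, we get the second part of (\ref{eq:localA}).

\step{The noise variance}
Suppose that $\sigma$ is learned. Consider the relative volume of bad points in the ball of radius $\sigma$ around $y$. By Fubini's theorem, its average over $|y|\le1$ is $\err$, however small $\sigma$ is. So (\ref{eq:localB}) holds for some $U$. Its left-hand side is positive semidefinite of rank at most $H<D$, and so has smallest eigenvalue zero. Since $H<D$ also implies $\lambda_{\min}(C)=1$, the smallest eigenvalue of $\sigma^2M$ is $1-\sigma^2$. Hence $\sigma=1+\err$, and this holds in both variants.

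\step{From balls to the ellipsoid}
Now (\ref{eq:localA}) and (\ref{eq:localB}) apply to every ball of radius $\sigma$ with centre in $\BB$. Let $U_1$ and $U_2$ have centres at distance at most $\frac14$. Then $U_1'\cap U_2'$ contains all but $\err$ of a ball of radius $\frac12$, and hence a simplex as above at half the scale. So $\Sigma_{U_1}$ and $\Sigma_{U_2}$ agree up to a factor $1+\err$. The affine map $\Sigma_{U_1}^{-1/2}(T_{U_1}-T_{U_2})$ is $\err$ at the vertices of the simplex. It is therefore $\err$ on all of $\BB$, which has diameter $O(\sqrt L)$.

Let $\Sigma$, $T$ and $B$ belong to the ball around the origin. Every centre in $\BB$ is reached from the origin in $O(\sqrt L)$ steps, and $O(L^{D/2})$ balls cover $\BB$. We obtain a set $\BB'\subset\BB$ with $\vol(\BB\setminus\BB')=\err$ on which
\begin{equation}\label{eq:global}
\Sigma^{-1/2}\Sigma_x\Sigma^{-1/2}=I+\err,\qquad\Sigma^{-1/2}(\mu_x-Tx)=\err.
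\end{equation}

\step{Conclusion}
Consider the joint Gaussian $Q_*(x,z)=P_0(x)\NN(z;Tx,\Sigma)$. By (\ref{eq:global}) and $P_0(\BB')=1-\err$, it has $L^1$-distance $\err$ from $P_0(x)q_x(z)$. By Pinsker's inequality, the latter has distance $\err$ from $p_\Theta(x,z)$. So the $z$-marginal $\NN(m,\Gamma)$ of $Q_*$ has distance $\err$ from $\gamma$. Comparing moduli and phases of the characteristic functions on the unit ball gives $\Gamma=I+\err$ and $m=\err$.

Under $Q_*$, the law of $x$ given $z$ is Gaussian with mean $\tilde W(z-m)$ for some matrix $\tilde W$. By (\ref{eq:localB}), its precision matrix is $C^{-1}+B\T\Sigma^{-1}B=I+\err$. The law of total covariance gives $C=\tilde W\Gamma\tilde W\T+I+\err$, so $\tilde W\tilde W\T=WW\T+\err$.

Thus the mean and covariance of $Q_*$ differ by $\err$ from those of $\gamma(z)\NN(x;\tilde Wz,I)$, whose covariance is bounded and has a bounded inverse. In particular $\Sigma$, $\Sigma^{-1}$ and the coefficients of $T$ are bounded. Using (\ref{eq:global}) once more, the logarithms of $P_0(x)q_x(z)$ and $\gamma(z)\NN(x;\tilde Wz,I)$ differ by at most $\err\cdot(1+|x|^2+|z|^2)$ for $x\in\BB'$. This proves (\ref{eq:rigid}).\hfill$\square$

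\section{Proof of Theorem~\ref{th:clusters}}\label{app:clusters}

Write $\ell_0=\ell-\frac D2\log2\pi=\KL{q_x}{\gamma}+\frac12\E_{q_x}|x-f(z)|^2\ge0$.

\step{Attaining the value}
Take an optimal packing and fix $\kappa>0$. Quantize each $\xi_k$ to $n$ values $\xi_{k1},\dots,\xi_{kn}$ with mean squared error at most $\kappa$. Let $s_k=t_k/(r+2\sqrt r)$. A point of cluster $k$ with quantized value $\xi_{ki}$ is encoded by $z_1\sim\NN(m_k+\frac in\sqrt r\,s_k,\,s_k^2)$, and the other latents follow the prior. As in Lemma~\ref{lem:upper}, the actual encoder picks the best of these candidates.

For $z_1\in I_k$ the decoder returns $\Delta u_k+\xi_{ki}$, where $i$ belongs to the nearest of the $n$ means. Elsewhere it returns $0$. The probability of leaving $I_k$ is at most $2\Psi(r+\sqrt r)\le\Delta^{-2}e^{-r^{3/2}}$. That of a wrong index $i$ is at most $2\Psi(\sqrt r/(2n))\to0$. So the mean squared error is at most $\kappa+o(1)$, and the KL term is $\log r+E(I_k)+o(1)$. Since $\kappa$ is arbitrary,
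\begin{equation}\label{eq:att}
\inf\E_P\,\ell_0\le\log r+S(\pi)+o(1).
\end{equation}

\step{Disjoint ellipsoids}
Now consider VAEs within $o(1)$ of the optimum. Let $d=\min_{j\ne k}|u_j-u_k|$. We have $\Pr(|\xi_k|>d\Delta/8)=O(\Delta^{-2})$, and the mean of $\ell_0$ over each cluster is $O(\log r)$. So there are points $x_k$ within $d\Delta/8$ of $\Delta u_k$ with
\begin{equation}\label{eq:rep}
\sum_k\pi_k\,\ell_0(x_k)\le\E_P\,\ell_0+o(1).
\end{equation}
Write $q_k=\NN(\mu_k,\Sigma_k)$ for their encodings. The sets $A_k=\{z:|f(z)-\Delta u_k|\le d\Delta/4\}$ are disjoint. By Markov's inequality, $q_k(A_k^c)=O(\Delta^{-2}\log r)$, which is eventually at most $\Psi(r-1)$.

Put $r'=r-1-\sqrt r$. We apply the Neyman--Pearson lemma, as in converse bounds for channel coding \cite{PPV10}. Among sets of given $q_k$-measure, a half-space has the largest measure under a translate of $q_k$. Hence
\begin{equation}\label{eq:shift}
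\NN(y,\Sigma_k)(A_k^c)\le\Psi(\sqrt r)\le e^{-r/2}\qquad\text{whenever}\quad|\Sigma_k^{-1/2}(y-\mu_k)|\le r'.
\end{equation}
The $K$ ellipsoids of such points $y$ are disjoint. Indeed, $\KL{q_k}{\gamma}=O(\log r)$ confines the eigenvalues of $\Sigma_k$ between $r^{-O(1)}$ and $r^{O(1)}$. So the pointwise minimum of $\NN(y,\Sigma_j)$ and $\NN(y,\Sigma_k)$ has integral at least $r^{-O(1)}$. For a common point $y$, Eqn.~(\ref{eq:shift}) would bound this integral by $2e^{-r/2}$, a contradiction. Separating hyperplanes now provide unit vectors $v_{jk}$ with
\begin{equation}\label{eq:sep}
r'\big(|\Sigma_j^{1/2}v_{jk}|+|\Sigma_k^{1/2}v_{jk}|\big)\le|v_{jk}\T(\mu_j-\mu_k)|.
\end{equation}

\step{Reduction to one dimension}
Let $\lambda_k$ be the smallest eigenvalue of $\Sigma_k$, with unit eigenvector $e_k$, and let $\tilde t_k=r'\sqrt{\lambda_k}$. Let $R_k\ge0$ be the sum of $\frac12(\lambda-1-\log\lambda)$ over the other eigenvalues $\lambda$. Then
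\begin{equation}\label{eq:klk}
\ell_0(x_k)\ge\KL{q_k}{\gamma}\ge\log r'+\frac{|\mu_k|^2-1}2-\log\tilde t_k+R_k.
\end{equation}
By (\ref{eq:sep}), $\tilde t_k\le2\max_j|\mu_j|$. Together with (\ref{eq:att}), (\ref{eq:rep}) and (\ref{eq:klk}), this shows that $\mu_k$, $\log\tilde t_k$ and $R_k$ are bounded. So the other eigenvalues of $\Sigma_k$ are bounded away from zero. Then (\ref{eq:sep}) forces $v_{jk}$ to agree up to sign with both $e_j$ and $e_k$, within $O(1/r)$.

Starting from any subsequence, we may therefore choose signs and pass to a further subsequence along which all $e_k$ tend to one vector $e$, while $e\T\mu_k\to m_k$ and $\tilde t_k\to t_k>0$. By (\ref{eq:sep}), the intervals $I_k=[m_k-t_k,m_k+t_k]$ form a packing. Now (\ref{eq:rep}) and (\ref{eq:klk}) give $\E_P\,\ell_0\ge\log r+S(\pi)-o(1)$, which proves the formula for $\sup\FF$. Comparison with (\ref{eq:att}) also shows that the packing is optimal, that $R_k\to0$, and that $\mu_k\to m_ke$.

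\step{Conclusion}
Let $J$ be a compact interval in the interior of $I_k$. Eventually (\ref{eq:shift}) applies to $y=\mu_k+(s-e_k\T\mu_k)e_k$ for all $s\in J$. Average $\NN(y,\Sigma_k)$ over a standard normal $s$ conditioned on $J$. The resulting mixture gives $A_k$ mass $1-o(1)$.

Since $\lambda_k\to0$, $R_k\to0$ and $\mu_k\to m_ke$, the total variation distance between this mixture and $\gamma$ conditioned on $\{e_k\T z\in J\}$ tends to zero. Thus $\gamma(A_k)\ge\int_J\NN(s;0,1)\dd s-o(1)$. A latent vector in $A_k$ produces a sample closest to $\Delta u_k$ with probability $1-o(1)$. Letting $J$ increase to $I_k$ completes the proof.\hfill$\square$

\medskip\noindent{\bf Bernoulli observables.}
Let the data consist of $K$ vectors $x_k\in\{0,1\}^D$ with weights $\pi_k$ and pairwise Hamming distances at least $dD$, for a fixed $d>0$. Let the decoder be a product of Bernoulli distributions, and let $D\to\infty$ with $H$ fixed. Then Theorem~\ref{th:clusters} holds with $r=\sqrt{2\log D}$ and without the term $\frac D2\log2\pi$.

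Two changes to the proof are needed. In the construction, the decoder returns $x_k$ on $I_k$, and $x_1$ outside all intervals, with each bit flipped with probability $D^{-2}$. A correct cell then costs $o(1)$. A wrong one costs $O(D\log D)$ and occurs with probability at most $D^{-1}e^{-r^{3/2}}$. In the converse, take $A_k=\{z:-\log p_\Theta(x_k\,|\,z)\le dD/8\}$. On $A_k$ the expected Hamming distance of a sample from $x_k$ is at most $dD/8$. So these sets are disjoint, and by Hoeffding's inequality the sample is closest to $x_k$ with probability $1-o(1)$.

\end{document}
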